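# Contraction Methods with Halfspace Relaxation Need Order $\varepsilon^{-2}$ Iterations to Reach Residual $\varepsilon$, Already in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

The modified halfspace-relaxation projection (HRP) methods of Li (2012) for the split feasibility problem pass their stopping test with tolerance $\varepsilon$ within $O(\kappa^2)$ iterations. Here $\kappa=R/\varepsilon$, and $R$ bounds the initial distance to the solution set. This paper considers all deterministic methods that evaluate the constraint function and a subgradient only at their iterates and never increase the distance to the solution set. For general convex constraint functions and large $\kappa$, a single problem of dimension $O(\ln^3\kappa)$ forces all of them to make order $\kappa^2$ iterations, whatever their step lengths, directions and memory. In that dimension a nonmonotone cutting-plane method passes the same test within $O(\ln^4\kappa)$ iterations.

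## 1. Introduction

Given closed convex sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. Following Qu and Xiu [2], we write $z=(x,y)$ and

$$f(z)=\tfrac12\|y-Ax\|^2,\qquad \Omega=C\times Q=\{z\mid c(z)\le0\},\tag{1.1}$$

where $c:\mathbb R^{n+m}\to\mathbb R$ is convex. The solution set, assumed nonempty, is

$$\Omega^*=\Omega\cap V,\qquad V=\{(x,Ax)\mid x\in\mathbb R^n\}.\tag{1.2}$$

The HRP method [2] uses the relaxation of Fukushima [3]. At the iterate $z^k$ it takes $\xi^k\in\partial c(z^k)$ and forms

$$\Omega_k=\{z\mid c(z^k)+\langle\xi^k,z-z^k\rangle\le0\},\qquad \bar z^k=P_{\Omega_k}[z^k-\alpha_k\nabla f(z^k)].\tag{1.3}$$

Li [4], building on He et al. [5], proposed the two updates

$$z^{k+1}=P_{\Omega_k}[z^k-\gamma_kd^k],\qquad z^{k+1}=P_{\Omega_k}[z^k-\gamma_k\alpha_k\nabla f(\bar z^k)],\tag{1.4}$$

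where

$$d^k=z^k-\bar z^k-\alpha_k\big(\nabla f(z^k)-\nabla f(\bar z^k)\big),\qquad \gamma_k=\theta\,\frac{\langle z^k-\bar z^k,d^k\rangle}{\|d^k\|^2}.$$

Here $\theta\in(0,2)$, and $\alpha_k\|\nabla f(z^k)-\nabla f(\bar z^k)\|\le\nu\|z^k-\bar z^k\|$ with $\nu\in(0,1)$. Apart from the factor $\theta$, the step length $\gamma_k$ maximizes a lower bound on the decrease of the squared distance to a solution. This gives [4, (4.27) and (5.1)]

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\frac{\theta(2-\theta)(1-\nu)}2\|z^k-\bar z^k\|^2,\qquad\forall z^*\in\Omega^*.\tag{1.5}$$

Suppose that $\operatorname{dist}(z^0,\Omega^*)\le R$, and put $\kappa=R/\varepsilon$. By (1.5), the stopping test of [4],

$$\|z^k-\bar z^k\|\le\varepsilon,\tag{1.6}$$

is passed within $O(\kappa^2)$ iterations.

One may try to push this design further with a sharper estimate of the progress, a better direction, or the use of all earlier halfspaces. The aim of this paper is to determine how much can be gained while the distance to $\Omega^*$ remains nonincreasing. We call a deterministic method with this property, which evaluates $c$ and a subgradient only at its iterates, a *contraction method*.

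We prove that in the worst case the gain is at most a constant factor, provided that $\kappa$ is large and $n$ is at least a constant multiple of $\ln^3\kappa$. For every matrix $A$ we construct one problem on which all contraction methods need order $\kappa^2$ iterations to pass (1.6). The sets $C$ and $Q$ are balls, and the difficulty lies in the convex function $c$ that describes them. The lower bound remains $\kappa^{2-o(1)}$ when $n/\ln\kappa\to\infty$, whereas $\kappa^{1+o(1)}$ iterations suffice when $n=o(\ln\kappa)$.

The classical lower bounds of order $\kappa^2$, due to Nemirovsky and Yudin [6], apply to all methods but use dimension of order $\kappa^2$. In polylogarithmic dimension they are false, because cutting-plane methods need only $O(n\ln\kappa)$ steps. The closest earlier result that we know is that of Blanchard [7]; see also Yu and Blanchard [8]. For feasibility with a separation oracle, he showed that deterministic methods with nearly linear memory need nearly $\kappa^2$ queries when $\sqrt n\le\kappa\le\exp(n^{o(1)})$. In our theorem memory is unlimited, and the obstruction is monotonicity.

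The construction is related to self-contracted curves. Their lengths were studied in [9–11], and their realization as convex gradient flows in [12]. Those works concern individual trajectories, while we need a curve that every contraction method is forced to follow. Our curve is a helix in the sense of von Neumann and Schoenberg [13]; finite-dimensional approximation of helices was studied by Talagrand [14]. We choose its frequencies by random sampling, as in Maurey's empirical method.

Section 2 describes the model. The helix is constructed in Section 3 and the hard problem in Section 4. Section 5 proves the lower bound. Section 6 gives the upper bounds used for comparison, and Section 7 concludes.

## 2. Preliminaries

Fix $A$, $R>0$, $\varepsilon>0$ and the starting point $z^0=0$. An *admissible problem* is a convex function $c:\mathbb R^{n+m}\to\mathbb R$ with a selection $\xi(z)\in\partial c(z)$, such that $\{c\le0\}$ is a product $C\times Q$ and $\operatorname{dist}(0,\Omega^*)\le R$. We write $\xi^k=\xi(z^k)$.

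**Definition 2.1.** A *method* is a deterministic rule that computes $z^{k+1}$ from $A,R,\varepsilon$ and the pairs $(c(z^j),\xi^j)$, $j\le k$. It is a *contraction method* if, on every admissible problem,

$$\operatorname{dist}(z^{k+1},\Omega^*)\le\operatorname{dist}(z^k,\Omega^*),\qquad\forall k\ge0.\tag{2.1}$$

A method that has stopped is regarded as repeating its last iterate.

*Remark 2.2.* Fejér monotonicity implies (2.1), so both methods (1.4) are contraction methods. Storage, arithmetic and evaluations of $\nabla f$ are not restricted. Since $\bar z^k\in\Omega_k$, every choice of $\alpha_k>0$ satisfies

$$\|z^k-\bar z^k\|\ge\operatorname{dist}(z^k,\Omega_k).\tag{2.2}$$

Equality holds when $z^k\in V$, because then $\nabla f(z^k)=0$.

The first lemma says that a contraction method cannot move away from any point that might still be the solution.

**Lemma 2.3.** *Suppose that a contraction method is applied to an admissible problem and that $c(z^j)>0$ for $j\le k$. Then*

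$$\|z^{k+1}-\hat z\|\le\|z^k-\hat z\|\tag{2.3}$$

*for every $\hat z$ in the set $\mathcal L_k=\{z\in V\mid\|z\|\le R\}\cap\Omega_0\cap\dots\cap\Omega_k$.*

*Proof.* Choose $t>0$ such that $t\|z^j-\hat z\|\le c(z^j)$ for all $j\le k$, and let

$$\tilde c(z)=\max\Big\{t\|z-\hat z\|,\ \max_{j\le k}\big[c(z^j)+\langle\xi^j,z-z^j\rangle\big]\Big\}.$$

Then $\tilde c(z^j)=c(z^j)$ and $\xi^j\in\partial\tilde c(z^j)$ for $j\le k$. Moreover, $\{\tilde c\le0\}=\{\hat z\}$ is a product of singletons. With a selection extending $z^j\mapsto\xi^j$, this is an admissible problem on which the method produces the same points $z^0,\dots,z^{k+1}$. For this problem, (2.1) is (2.3). □

Two classical volume inequalities will be needed in Section 6.

**Lemma 2.4** ([15, 16]). *Let $Y$ be a convex body in an $n$-dimensional Euclidean space. A halfspace whose boundary passes through the centroid of $Y$ contains at most the fraction $1-1/e$ of its volume. Furthermore, $\operatorname{vol}(Y-Y)\le4^n\operatorname{vol}(Y)$.*

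## 3. A Helix in Low Dimension

We begin with a short sine sum that stays positive and bounded on a long interval.

**Lemma 3.1.** *Let $q\ge10$ and let $L\ge1$ be an integer. There is a sum $S(\tau)=\sum_ja_j\sin\omega_j\tau$ of at most $2\cdot10^5L\ln^3q$ terms, with $a_j>0$ and $0<\omega_j\le1$, such that*

$$S\ge\tfrac12\quad\text{on }[1,q^L],\qquad |S|\le10^L\quad\text{on }[0,q^L].\tag{3.1}$$

*Proof.* The sine integral $\operatorname{Si}(\tau)=\int_0^\tau t^{-1}\sin t\,dt$ satisfies $0\le\operatorname{Si}(\tau)\le\min\{\tau,2\}$ for $\tau\ge0$, and $\operatorname{Si}(\tau)\ge0.9$ for $\tau\ge1$.

Draw $J=\lceil64000\ln^3q\rceil$ independent frequencies with density $1/(\omega\ln q)$ on $[1/q,1]$, and set

$$\chi(\tau)=\frac{\ln q}J\sum_{j=1}^J\sin\omega_j\tau,\qquad\bar\chi(\tau)=\mathbb E\chi(\tau)=\operatorname{Si}(\tau)-\operatorname{Si}(\tau/q).$$

For fixed $\tau$ and an integer $i\ge1$, Hoeffding's inequality gives

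$$\Pr\{|\chi(\tau)-\bar\chi(\tau)|>i/80\}\le2q^{-5i^2}.$$

The interval $[0,q^i]$ contains at most $q^{4i}$ multiples of $1/(160\ln q)$, and $\chi-\bar\chi$ is Lipschitz with constant $2\ln q$. Since $\sum_{i\ge1}2q^{4i-5i^2}<1$, some choice of the frequencies satisfies

$$|\chi-\bar\chi|\le i/40\quad\text{on }[0,q^i],\qquad i=1,2,\dots.\tag{3.2}$$

Fix this choice and define $S(\tau)=\sum_{l=0}^L2^l\chi(\tau/q^l)$, which has $(L+1)J$ terms. On $[0,q^L]$ we have $|S|\le2^{L+1}(2+L/40)\le10^L$.

Now let $q^k\le\tau\le q^{k+1}$ with $0\le k<L$. The terms with $l\ge k+2$ are nonnegative. For the others,

$$\begin{aligned}\sum_{l=0}^{k+1}2^l\bar\chi(\tau/q^l)&=\operatorname{Si}(\tau)+\sum_{l=1}^{k+1}2^{l-1}\operatorname{Si}(\tau/q^l)-2^{k+1}\operatorname{Si}(\tau/q^{k+2})\\&\ge0.9\cdot2^k-2^{k+1}/q\ \ge\ 0.7\cdot2^k.\end{aligned}$$

By (3.2), replacing $\bar\chi$ with $\chi$ changes this sum by at most $\frac1{40}\sum_{l=0}^{k+1}2^l(k+2-l)\le0.2\cdot2^k$. Hence $S(\tau)\ge1/2$. □

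The next proposition turns this sum into a curve of length $T$ whose diameter, for fixed $L$, is $O(\sqrt T)$. Throughout, $\eta=10^{-6}$.

**Proposition 3.2.** *Let $q$ and $L$ be as in Lemma 3.1, let $1\le T\le q^L$, and suppose that $n\ge4\cdot10^5L\ln^3q$. There are a smooth unit-speed curve $p:[0,T]\to V$ with $p(0)=0$ and a function $\psi$ such that, for $0\le t\le s\le T$,*

$$\langle p'(t),p(s)-p(t)\rangle=\psi(s-t),\qquad\tfrac12\min\{s-t,1\}\le\psi(s-t)\le s-t,\tag{3.3}$$

$$\|p(s)-p(t)\|^2=2\int_0^{s-t}\psi\ \le\ D^2:=10^{13L}T,\tag{3.4}$$

$$\|p'(s)-p'(t)\|_*\le\eta\,\psi(s-t).\tag{3.5}$$

*Here $\|\cdot\|_*$ is the norm on $V$ given by*

$$\|w\|_*=\max\Big\{\|w\|,\ \sup_{0\le t<s\le T}\frac{|\langle w,p(s)-p(t)\rangle|}{\psi(s-t)}\Big\},\tag{3.6}$$

*and it satisfies $\|w\|\le\|w\|_*\le2D\|w\|$.*

*Proof.* Take $S$ from Lemma 3.1, and put $G=10^L$ and $\rho=128G^3/\eta$. Since $\sin\omega\le\omega\le2\sin\omega$ on $[0,1]$, (3.1) at $\tau=1$ gives $1/2\le S'(0)\le2G$. Using one coordinate plane of $V$ for each frequency, define

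$$p(t)=\rho\left(\sqrt{\frac{a_j}{\omega_jS'(0)}}\Big(\cos\frac{\omega_jt}\rho-1,\ \sin\frac{\omega_jt}\rho\Big)\right)_j,\qquad\psi(\tau)=\frac{\rho\,S(\tau/\rho)}{S'(0)}.$$

Direct calculation gives $\|p'\|=1$, $\|p''\|\le1/\rho$, $|\psi'|\le1$, $|\psi''|\le1/\rho$ and

$$\langle p'(r),p(s)-p(t)\rangle=\psi(s-r)-\psi(t-r).\tag{3.7}$$

We have $\psi(\tau)\ge\tau/2$ on $[0,\rho]$. By (3.1), $\psi(\tau)\ge\rho/(4G)$ for $\rho\le\tau\le T$, and $|\psi|\le2G\rho$ on $[-T,T]$. These facts prove (3.3) and

$$\min\{\tau,\rho\}\le4G\psi(\tau),\qquad0\le\tau\le T.\tag{3.8}$$

They also prove (3.4), since $\frac{d}{ds}\|p(s)-p(t)\|^2=2\psi(s-t)$ and $4G\rho\le10^{13L}$.

Let $[t,s]$ and $[\tilde t,\tilde s]$ be subintervals of $[0,T]$ with lengths $\tau$ and $\tilde\tau$. By (3.7), the following inner product is a mixed second difference of $\psi$, so that

$$\begin{aligned}|\langle p'(s)-p'(t),p(\tilde s)-p(\tilde t)\rangle|&\le\min\{\tau\tilde\tau/\rho,\ 2\tau,\ 2\tilde\tau,\ 8G\rho\}\\&\le\frac{8G}\rho\min\{\tau,\rho\}\min\{\tilde\tau,\rho\}\le\eta\,\psi(\tau)\psi(\tilde\tau).\end{aligned}$$

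The last step uses (3.8). Similarly, $\|p'(s)-p'(t)\|\le\min\{\tau/\rho,2\}\le\eta\psi(\tau)$. This proves (3.5). Finally, $\|p(s)-p(t)\|\le\min\{\tau,D\}\le2D\psi(\tau)$ gives the comparison of the norms. □

## 4. The Hard Split Feasibility Problem

Let $p$ be the curve of Proposition 3.2, where $T\ge100$ is an integer, and assume that $R\ge18D$. We fix the constants

$$M=10^5,\qquad h=4/M,\qquad\delta=10^{-4}.$$

Write $p(T)=(x^\circ,y^\circ)$, and let $C$ and $Q$ be the closed balls of radius $1/2$ about $x^\circ$ and $y^\circ$. For $i=0,\dots,T$, let $K_i$ be the convex hull of $p([i,T])$. Define

$$\phi(z)=\max_{0\le i\le T}2^{-i}\big(\operatorname{dist}(z,K_i)-1\big)_+,\qquad c_0(z)=\max\{\|x-x^\circ\|,\|y-y^\circ\|\}-\tfrac12,\tag{4.1}$$

$$c(z)=\max\{\phi(z)^M-\beta,\ \beta c_0(z)\},\qquad\beta=\frac{2^{-TM}}{10D}.\tag{4.2}$$

The function $c$ is convex. Every $K_i$ contains $p(T)$, so $\phi$ vanishes on $C\times Q$, and hence $\{c\le0\}=C\times Q$. The point $p(T)$ is a solution with $c(p(T))<0$ and $\|p(T)\|\le D<R$.

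Where $\phi>0$ and $\phi^M-\beta>\beta c_0$, let $\xi(z)$ be the gradient of the $M$th power of the first maximal term in $\phi$. Elsewhere take any subgradient. This defines an admissible problem.

Near the curve, the halfspaces of this problem direct the iterate toward a point of the curve a little further ahead.

**Lemma 4.1.** *Let $v=P_V(z)$ and $E=\|z-v\|^2$. Suppose that*

$$v=p(\sigma)+w,\qquad0\le\sigma\le T-4,\qquad\|w\|_*+E/16\le\delta.\tag{4.3}$$

*Then $c(z)>0$, and the halfspace $H$ formed at $z$ as in (1.3) satisfies*

$$\operatorname{dist}(z,H)>h/10,\tag{4.4}$$

$$H\cap V=\{\hat z\in V\mid\langle u,\hat z-v\rangle\ge\hat h-\mu E\},\tag{4.5}$$

*where $\hat h\le h$, $1/4\le\mu\le2/3$, and*

$$u=p'(\sigma)-\mu w+r,\qquad\|r\|_*\le2\eta.\tag{4.6}$$

*In particular, $\|u-p'(\sigma)\|_*\le\delta$.*

*Proof.* We have $\|z-p(\sigma)\|\le\delta+4\sqrt\delta<0.05$. For an index $i$, put $\tau=i-\sigma$. Then

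$$\operatorname{dist}(z,K_i)\le\tau_++0.05.\tag{4.7}$$

Suppose that $3/2\le\tau\le4$. By (3.3) and (3.5), $p(i)-v=\tau p'(i)+\zeta$ with $\|\zeta\|_*\le8\eta+\delta$. For $s\ge i$ it follows that

$$\langle p(i)-z,p(s)-p(i)\rangle\ge(\tau-\|\zeta\|_*)\psi(s-i)\ge0.$$

Thus $P_{K_i}(z)=p(i)$, and $d:=\|p(i)-z\|$ satisfies $|d-\tau|\le0.05$.

Multiply all terms of the maximum defining $\phi(z)$ by $2^\sigma$. Some index has $\tau\in[2,3]$, and its term is at least $2^{-\tau}(\tau-1.05)>0.23$. By (4.7), every term with $\tau\le3/2$ or $\tau\ge4$ is less than $0.2$. Hence the selected index $i$ has $3/2\le\tau\le4$, and $\phi(z)\ge0.23\cdot2^{-\sigma}\ge2^{-T}$.

Since $c_0(z)\le2D$, we obtain $\phi(z)^M-\beta\ge0.9\,\phi(z)^M>\beta c_0(z)$. Therefore

$$0.9\,\phi(z)^M\le c(z)\le\phi(z)^M,\qquad\xi(z)=\frac{M\phi(z)^M}{d-1}\cdot\frac{z-p(i)}d.$$

Consequently $\operatorname{dist}(z,H)=c(z)/\|\xi(z)\|$ lies between $0.405/M$ and $3.05/M$, which proves (4.4).

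The inequality defining $H$ is $\langle p(i)-z,\hat z-z\rangle\ge d\operatorname{dist}(z,H)$. For $\hat z\in V$, its left-hand side equals $\langle p(i)-v,\hat z-v\rangle+E$. Dividing by $\tau$ gives (4.5) with

$$\mu=1/\tau,\qquad u=\mu(p(i)-v),\qquad\hat h=\mu d\operatorname{dist}(z,H)\le h.$$

Finally, (4.6) holds with $r=\mu\int_\sigma^i(p'(t)-p'(\sigma))\,dt$, and $\|r\|_*\le\eta\tau/2\le2\eta$. □

## 5. The Lower Bound

We now show that every contraction method follows the curve at bounded speed. Write

$$v^k=P_V(z^k),\qquad E_k=\|z^k-v^k\|^2.$$

Two freedoms of the method must be controlled. It may combine old halfspaces to move sideways, and we measure this drift in the norm (3.6). It may also increase $E_k$ and later decrease it, to pay for a step in $V$ that would otherwise violate (2.3). For this reason the drift and $E_k$ are estimated together.

**Theorem 5.1.** *Apply any contraction method to the problem of Section 4. There are numbers $0=\sigma_0\le\sigma_1\le\dots\le\sigma_T$ such that, with $w^k=v^k-p(\sigma_k)$,*

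$$\sigma_k\le4hk,\qquad\|w^k\|_*+E_k/16\le\delta,\qquad k=0,\dots,T.\tag{5.1}$$

*Proof.* We construct the numbers inductively, so that each step also satisfies

$$\|w^{j+1}-w^j\|_*+\frac{E_{j+1}-E_j}{16}\le\delta(\sigma_{j+1}-\sigma_j),\tag{5.2}$$

$$\sigma_{j+1}-\sigma_j\le4h+\frac{E_j-E_{j+1}}{3h}.\tag{5.3}$$

Initially $w^0=0$ and $E_0=0$. Suppose that (5.1) holds up to an index $k<T$, and that (5.2) and (5.3) hold for $j<k$. Lemma 4.1 applies at each $z^j$, $j\le k$. Denote its data by $u^j,r^j,\mu_j,\hat h_j$.

*Step 1: the old halfspaces.* For $j\le k$, put $\psi_j=\psi(\sigma_k-\sigma_j)$ and $\ell_j=\|w^k-w^j\|_*$. The quantity $\ell_j+(E_k-E_j)/16$ is at most $\delta(\sigma_k-\sigma_j)$ by (5.2), and at most $2\delta$ by (5.1). By (3.3) it is therefore at most $4\delta\psi_j$, that is,

$$E_j\ge E_k+16\ell_j-64\delta\psi_j.$$

Since $\|u^j-p'(\sigma_j)\|_*\le\delta$, (3.3) and (3.6) give

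$$\langle u^j,v^k-v^j\rangle\ge(1-\delta)\psi_j-2\ell_j.$$

Combining these inequalities and using $1/4\le\mu_j\le2/3$, we get

$$\hat h_j-\mu_jE_j-\langle u^j,v^k-v^j\rangle\le h-\mu_jE_k-8\mu_j\ell_j-\tfrac12\psi_j.\tag{5.4}$$

*Step 2: the possible moves.* Let $\Delta=v^{k+1}-v^k$. Inequality (2.3) reads

$$\|\Delta\|^2+E_{k+1}-E_k\le2\langle\Delta,\hat z-v^k\rangle,\qquad\forall\hat z\in\mathcal L_k.\tag{5.5}$$

Let $\hat z$ minimize the right-hand side over the compact set $\mathcal L_k$. The point $p(T)$ lies in all the halfspaces and has norm less than $R$, so the Karush–Kuhn–Tucker conditions hold in $V$. They give

$$\Delta=\sum_{j\le k}\lambda_ju^j+b,\qquad\lambda_j\ge0,\qquad b\in V,\qquad\langle b,\hat z\rangle=-R\|b\|,\tag{5.6}$$

where $\lambda_j>0$ only if the $j$th inequality (4.5) is active at $\hat z$. As $\|v^k\|\le2D$ and $R\ge18D$,

$$\langle b,\hat z-v^k\rangle\le-16D\|b\|\le-8\|b\|_*.$$

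Put $\lambda=\sum_j\lambda_j$ and $\bar\mu=\sum_j\lambda_j\mu_j$, so that $\lambda/4\le\bar\mu\le2\lambda/3$. For an active index $j$, the left-hand side of (5.4) equals $\langle u^j,\hat z-v^k\rangle$. Substituting (5.6) into (5.5) therefore yields

$$\|\Delta\|^2+16\|b\|_*+\sum_j\lambda_j(16\mu_j\ell_j+\psi_j)+2\bar\mu E_k\le X,\tag{5.7}$$

where $X=E_k-E_{k+1}+2h\lambda$. In particular, $X\ge0$. We define $\sigma_{k+1}=\sigma_k+\lambda$.

*Step 3: the advance along the curve.* By (3.5) and Lemma 4.1, $\langle p'(\sigma_k),u^j\rangle\ge1-\delta-\eta\psi_j$. Take the inner product of (5.6) with $p'(\sigma_k)$ and use (5.7). This gives

$$(1-\delta)\lambda\le\|\Delta\|+\|b\|+\eta\sum_j\lambda_j\psi_j\le\sqrt X+\frac X{16}.\tag{5.8}$$

The bounds $\sqrt X\le1/4+X$ and $X\le16\delta+2h\lambda$ show that $\lambda\le1$. Using instead $\sqrt X\le2h+X/(8h)$, we obtain

$$(1-\delta)\lambda\le2h+\frac X{6h}=2h+\frac\lambda3+\frac{E_k-E_{k+1}}{6h}.$$

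Since $2/3-\delta\ge1/2$, this proves (5.3) for $j=k$. Summing (5.3) and using $E_0=0$ gives $\sigma_{k+1}\le4h(k+1)$.

*Step 4: the drift.* By (4.6) and (5.6), $w^{k+1}=(1-\bar\mu)w^k+\zeta$, where

$$\zeta=b+\sum_j\lambda_j\big[p'(\sigma_j)-p'(\sigma_k)+\mu_j(w^k-w^j)+r^j\big]+\int_{\sigma_k}^{\sigma_{k+1}}\big(p'(\sigma_k)-p'(t)\big)\,dt.$$

From (3.5), (5.7) and $\lambda\le1$,

$$\|\zeta\|_*\le\|b\|_*+\sum_j\lambda_j(\eta\psi_j+\mu_j\ell_j)+3\eta\lambda\le\frac{X-2\bar\mu E_k}{16}+3\eta\lambda.$$

Since $h/8+3\eta\le\delta/4$, it follows that

$$\|\zeta\|_*+\frac{E_{k+1}-E_k}{16}\le\frac{\delta\lambda}4-\frac{\bar\mu E_k}{16}.\tag{5.9}$$

As $\lambda/4\le\bar\mu\le1$, we conclude that

$$\|w^{k+1}\|_*+\frac{E_{k+1}}{16}\le(1-\bar\mu)\Big(\|w^k\|_*+\frac{E_k}{16}\Big)+\frac{\delta\lambda}4\le\delta.$$

By (5.9) again, the left-hand side of (5.2) for $j=k$ is at most $\bar\mu\delta+\delta\lambda/4\le\delta\lambda$. This closes the induction. □

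The main result follows by choosing $T$. We use the absolute constants $\Gamma=4\cdot10^6$ and $\Lambda=10^{30}$, which have not been optimized. The case $L=1$ gives the order $\kappa^2$.

**Theorem 5.2.** *Let $L\ge1$ be an integer, and suppose that $\kappa=R/\varepsilon$ satisfies*

$$\kappa^2\ge\Lambda^L,\qquad n\ge\Gamma L^{-2}\ln^3\kappa.\tag{5.10}$$

*For every $m\times n$ matrix $A$, there is an admissible problem on which every contraction method, with any $\alpha_k>0$, satisfies*

$$\|z^k-\bar z^k\|>\varepsilon,\qquad\operatorname{dist}(z^k,\Omega^*)\ge\tfrac13\operatorname{dist}(z^0,\Omega^*),\qquad0\le k\le\kappa^2/\Lambda^L.\tag{5.11}$$

*In this problem $C$ and $Q$ are balls, and $c$ is negative at some solution.*

*Proof.* After rescaling $z$, we may assume that $\varepsilon=h/10=4\cdot10^{-6}$. Set

$$q=\kappa^{2/L},\qquad T=\lfloor10^{-27L}\kappa^2\rfloor.$$

By (5.10), we have $q\ge10$, $\max\{100,\kappa^2/\Lambda^L\}\le T\le q^L$ and $n\ge4\cdot10^5L\ln^3q$. Moreover, $D\le10^{-7}\kappa=R/40$. Thus the construction of Section 4 is available. Theorem 5.1, (4.4) and (2.2) give the first inequality in (5.11) for all $k\le T$.

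By (3.4), the distance $\|p(s)-p(t)\|$ is an increasing function of $s-t$ alone. Since $\sigma_k\le T/2$,

$$\|p(T)-p(\sigma_k)\|\ge\|p(T)-p(T/2)\|\ge\tfrac12\|p(T)\|.$$

Also, $\|p(T)\|^2\ge T-1\ge99$ by (3.3) and (3.4). The set $\Omega^*$ contains $p(T)$ and lies within distance $1$ of it, while $\|z^k-p(\sigma_k)\|\le0.05$. Hence

$$\operatorname{dist}(z^k,\Omega^*)\ge\tfrac12\|p(T)\|-1.05\ge\tfrac13\|p(T)\|\ge\tfrac13\operatorname{dist}(z^0,\Omega^*).\qquad\square$$

The argument also applies to feasibility with a separation oracle, where there are no function values and no residual. An unknown closed ball $K\subset\mathbb R^n$ has radius $\varepsilon$ and a center of norm at most $R$. At a query $x\notin K$, the oracle returns a vector $g$ with $\langle g,x'-x\rangle<0$ for all $x'\in K$.

Call a deterministic method starting at $0$ *monotone* if, for every such ball and oracle, the distance from its queries to the center never increases. The perceptron step $x\mapsto x-\varepsilon g/\|g\|$ is monotone and finds a point of $K$ within $\kappa^2$ steps, since each step reduces the squared distance to the center by more than $\varepsilon^2$ (compare [17]).

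**Corollary 5.3.** *If $\kappa^2\ge\Lambda$ and $n\ge\Gamma\ln^3\kappa$, there are such a ball and an oracle for which every monotone method needs more than $\kappa^2/\Lambda$ queries to find a point of the ball.*

*Proof.* Use the preceding construction with $L=1$ and $A=0$, and identify $V$ with $\mathbb R^n$. Let $K$ have center $p(T)$, so that $K\subseteq\Omega^*$. Where $c>0$, the oracle returns $P_V(\xi)$. Elsewhere it gives any valid answer.

Suppose that $\operatorname{dist}(z^j,\Omega_j)>\varepsilon$ for $j\le k$. Then these answers are also valid for the ball of radius $\varepsilon$ about any $\hat z\in\mathcal L_k$, so monotonicity gives (2.3). The proof of Theorem 5.1 uses the contraction property only through (2.3), and only after (4.4) has been established for all $j\le k$. Thus (5.1) holds, and $c(z^k)>0$ for all $k\le T$. □

## 6. Upper Bounds

This section shows that Theorem 5.2 needs both a growing dimension and the contraction property. No novelty is claimed for the two arguments.

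The first is the mean-width argument of Manselli and Pucci [9], combined with Lemma 2.4. Their length bound was applied to nested convex sets in [18].

**Theorem 6.1.** *The rule $z^{k+1}=P_{V\cap\Omega_0\cap\dots\cap\Omega_k}(z^k)$ is a contraction method. On every admissible problem it passes (1.6) at an index $k\le\min\{\kappa^2,\ 11n4^n\kappa\}$.*

*Proof.* The sets onto which we project are nested and contain $\Omega^*$. Hence the sequence is Fejér monotone, has diameter at most $2R$, and its step lengths $s_i=\|z^{i+1}-z^i\|$ satisfy $\sum_is_i^2\le R^2$. Suppose that the test fails for all $i<N$. By Remark 2.2, $s_i>\varepsilon$ for $i<N$, and so $N\le\kappa^2$.

For $i<j\le l\le N$, the projection inequality gives $\|z^j-z^l\|\le\|z^i-z^l\|$, and also

$$\langle z^j-z^i,z^l-z^i\rangle\ge0,\qquad\langle z^{i+1}-z^i,z^l-z^i\rangle\ge s_i^2.\tag{6.1}$$

Thus the cone generated by $\{z^l-z^i\mid i<l\le N\}$ is contained in its dual cone in $V$. Let $Y_i$ be the intersection of that dual cone with the unit ball $U$ of $V$. Moreau's decomposition gives $U\subseteq Y_i-Y_i$, so $\operatorname{vol}(Y_i)\ge4^{-n}\operatorname{vol}(U)$ by Lemma 2.4.

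Let $F_i(g)=\min_{i\le l\le N}\langle g,z^l\rangle$. Then $F_{i+1}\ge F_i$. By (6.1), $F_{i+1}-F_i\ge s_i/n$ on the translate $Y_i+(z^{i+1}-z^i)/(ns_i)$. These translates lie in $(1+1/n)U$, where $F_N-F_0\le4R$. Integration over this ball gives

$$\frac{4^{-n}}n\sum_{i<N}s_i\le4R(1+1/n)^n\le11R.$$

Hence $N\le11n4^n\kappa$. □

The second argument is the classical analysis of the center-of-gravity method; see [6].

**Theorem 6.2.** *If (2.1) is not required, there is a method that passes (1.6) at an index $k\le3n\ln(1+\kappa)$ on every admissible problem.*

*Proof.* Let $Z_0$ be the ball of radius $R+\varepsilon$ about $0$ in $V$. Let $z^k$ be the centroid of $Z_k$, and set

$$Z_{k+1}=\{z\in Z_k\mid\langle\xi^k,z-z^k\rangle\le0\}.$$

Fix $z^*\in\Omega^*$ with $\|z^*\|\le R$. If the test fails at $z^k$, then $\langle\xi^k,z^*-z^k\rangle<-\varepsilon\|\xi^k\|$. The cut is therefore proper in $V$ and retains the ball of radius $\varepsilon$ about $z^*$ in $V$. After $N$ failures, Lemma 2.4 gives $(1-1/e)^N(1+\kappa)^n\ge1$, and the bound follows. □

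Let $N_{\rm con}$ be the least $N$ such that some contraction method passes (1.6) by iteration $N$ on every admissible problem. Theorem 5.2 with $L=\lceil(\Gamma\ln^3\kappa/n)^{1/2}\rceil$ and Theorem 6.1 give Table 1. For its second row, note that $L=o(\ln\kappa)$ when $n/\ln\kappa\to\infty$.

Table 1: Worst-case numbers of iterations as $\kappa\to\infty$, for any matrix $A$.

| Dimension | Best contraction method | Method of Theorem 6.2 |
|---|---|---|
| $n=o(\ln\kappa)$ | $N_{\rm con}\le\kappa^{1+o(1)}$ | $O(n\ln\kappa)$ |
| $n/\ln\kappa\to\infty$ | $N_{\rm con}=\kappa^{2-o(1)}$ | $O(n\ln\kappa)$ |
| $n\ge\Gamma\ln^3\kappa$ | $N_{\rm con}=\Theta(\kappa^2)$ | $O(n\ln\kappa)$ |

## 7. Conclusions

For general convex constraint functions and large $\kappa$, the modified HRP methods of [4] with fixed $\theta$ and $\nu$ have the best possible worst-case order for the test (1.6) among contraction methods, once $n\ge\Gamma\ln^3\kappa$. In the smallest such dimension, giving up monotonicity reduces the number of iterations from $\Theta(\kappa^2)$ to $O(\ln^4\kappa)$.

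The constants are very large, so the result is asymptotic and does not conflict with the practical gains reported in [4]. It does not cover methods that evaluate $c$ at additional trial points. The slopes of our function $c$ also vary over a very wide range, and we make no claim about reducing the value $c(z^k)$ under a prescribed Lipschitz bound. The least dimension in which order $\kappa^2$ is necessary lies between constant multiples of $\ln\kappa$ and $\ln^3\kappa$, and we leave its exact order open.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] B. Qu and N. Xiu, "A new halfspace-relaxation projection method for the split feasibility problem," *Linear Algebra and its Applications*, vol. 428, pp. 1218–1229, 2008.

[3] M. Fukushima, "A relaxed projection method for variational inequalities," *Mathematical Programming*, vol. 35, pp. 58–70, 1986.

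[4] M. Li, "Modified halfspace-relaxation projection methods for solving the split feasibility problem," *Advances in Operations Research*, vol. 2012, Article ID 483479, 2012.

[5] B. He, X. Yuan, and J. J. Z. Zhang, "Comparison of two kinds of prediction-correction methods for monotone variational inequalities," *Computational Optimization and Applications*, vol. 27, pp. 247–267, 2004.

[6] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[7] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," arXiv:2404.06720, 2024.

[8] J. Yu and M. Blanchard, "Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems," arXiv:2611.29320, 2026.

[9] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

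[10] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

[11] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[12] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," *Proceedings of the American Mathematical Society*, vol. 147, pp. 2517–2531, 2019.

[13] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Transactions of the American Mathematical Society*, vol. 50, pp. 226–251, 1941.

[14] M. Talagrand, "Approximating a helix in finitely many dimensions," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 28, pp. 355–363, 1992.

[15] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, vol. 10, pp. 1257–1261, 1960.

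[16] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Archiv der Mathematik*, vol. 8, pp. 220–233, 1957.

[17] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

[18] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2019.
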